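# The Rate and the Best Depth of Anderson Acceleration for Nonsmooth Compact Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how nonsmoothness limits the useful depth of Anderson acceleration. The fixed-point map acts on a real Hilbert space and splits as $K+N$. Here $K$ is linear and compact with singular values at most $s_j$, $I-K$ is strongly monotone, and $N$ has a small Lipschitz constant $\sigma$ but need not be differentiable at the solution. For Anderson($m$), with old residuals discarded if the coefficients exceed a suitable bound independent of $m$, we find the worst-case r-factor up to a factor that tends to one as $m\to\infty$, uniformly in $\sigma$. If $s_j=Cj^{-p}$ and $L=\log(1/\sigma)\to\infty$, the best fixed depth is asymptotic to $L/(p\log L)$. For the same $s_j$, a restart rule that uses a bound for $\sigma$ and no assumption on the coefficients has r-factor at most $(1+o(1))C(p/L)^p$. No deterministic rule for discarding the oldest residuals improves this asymptotically by more than the factor $2^p$.

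**Key words.** Anderson acceleration, nonsmooth equations, compact operators, optimal depth, restarts, lower bounds

**AMS subject classifications.** 65H10, 65J15, 45G10

## 1. Introduction

This paper is about the speed of Anderson acceleration [1] for nonsmooth compact fixed-point problems, and about how much history the method should keep.

Bian, Chen, and Kelley [3] studied contractions that are the sum of a smooth map and a nonsmooth map with a small Lipschitz constant. Their examples are integral operators composed with pointwise nonsmooth functions. They proved that the method is essentially no slower than Picard iteration. In their computations it is much faster, and a larger depth sometimes helps and sometimes does not. Their bounds do not improve with the depth, so they do not say how to choose it.

We show that two effects compete. Compactness rewards a long history. Nonsmoothness penalizes it, because old residuals can cancel and hold the iteration at a wrong point until they are discarded. We give matching upper and lower bounds for the combined effect.

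Let $s_j$ bound the singular values of the linear part, let $P_l=s_1\cdots s_l$ with $P_0=1$, and let $\sigma$ be the Lipschitz constant of the remainder. Under Assumption 1.1 we prove the following.

1. **Fixed depth** (Theorems 2.3 and 2.5). With the coefficient safeguard of section 1.1, the worst-case r-factor of Anderson($m$) is $(1+o(1))\Theta_m(\sigma)$ as $m\to\infty$, uniformly in $\sigma$, where
$$
\Theta_m(\sigma)=\max\Big\{P_{m+1}^{1/(m+1)},\ \max_{0\le l\le m}(\sigma P_l)^{1/(m+1+l)}\Big\}. \tag{1.1}
$$

2. **Variable depth** (Theorems 2.6 and 2.7). For $0<\sigma<1$ let $\Theta_*(\sigma)$ be the solution $r$ of
$$
\Psi(r):=\prod_{j:\,s_j>r}\frac{s_j}{r}=\frac1\sigma. \tag{1.2}
$$
If $s_j^{1/j}\to1$, a simple restart rule has r-factor at most $(1+o(1))\Theta_*(\sigma)$ as $\sigma\to0$. Every deterministic rule for discarding the oldest residuals has worst-case r-factor at least $(1-o(1))\Theta_*(\sigma^2)$.

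3. **The best depth** (Corollary 2.8). If $s_j=Cj^{-p}$, the worst-case r-factor at depth $m$ is of exact order
$$
m^{-p}+\sigma^{1/(m+1)}.
$$
The best fixed depth is asymptotic to $\log(1/\sigma)/(p\log\log(1/\sigma))$ as $\sigma\to0$.

### 1.1. Notation and problem setting

We solve $u=G(u)$ in a real Hilbert space $X$. Throughout the paper we fix $\mu\in(0,1)$ and a sequence $s_1\ge s_2\ge\cdots>0$ with $s_j\to0$.

**Assumption 1.1.** $G(u)=Ku+N(u)$, where

1. $K$ is linear and compact, and its $j$th singular value is at most $s_j$;
2. $(v-Kv,v)\ge\mu\|v\|^2$ for all $v\in X$;
3. $N$ is Lipschitz continuous on $X$ with constant $\sigma\le\mu/2$.

Part 2 holds if $\|K\|\le1-\mu$, but $G$ need not be a contraction. Since $(I-K)^{-1}N$ is a contraction, $G$ has a unique fixed point $u^*$. The residual $F(u)=G(u)-u$ satisfies
$$
\tfrac{\mu}{2}\|u-u^*\|\le\|F(u)\|\le(2+s_1)\|u-u^*\|. \tag{1.3}
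$$

Part 3 is global only for convenience. If it holds on a closed ball of radius $\rho$ about a fixed point, compose $N$ with the projection onto that ball. Our upper bounds have the form $\|F(u_k)\|\le Cr^k\|F(u_0)\|$ with $C$ independent of $G$. By (1.3), the iterates then stay in the ball when $\|u_0-u^*\|/\rho$ is small. For the splittings of [3], $K$ is the derivative of the smooth part at $u^*$.

We write the algorithm as follows.

> **Anderson acceleration.** Given $u_0$, for $k=0,1,\dots$:
>
> 1. Set $f_k=F(u_k)$.
> 2. Choose $m_k$, with $m_0=0$ and $0\le m_k\le m_{k-1}+1$.
> 3. Minimize the norm of $x_k=\sum_{j=k-m_k}^k\alpha_j^kf_j$ subject to $\sum_j\alpha_j^k=1$.
> 4. Set $u_{k+1}=\sum_j\alpha_j^kG(u_j)$.

The residuals $f_{k-m_k},\dots,f_k$ form the *window* of step $k$. We put
$$
t_k=\|x_k\|,\qquad W_k=\sum_j|\alpha_j^k|\,\|f_j\|.
$$

A *depth rule* is any deterministic procedure that selects $m_k$ and a minimizer $\alpha^k$ from the data $(u_j,G(u_j))_{j\le k}$. It may use $\mu$, $\sigma$, and $(s_j)$, and its storage is unlimited. Its *worst-case r-factor* is the supremum of
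$$
\min\Big\{1,\ \limsup_{k\to\infty}\|f_k\|^{1/k}\Big\}
$$
over all $X$, all $G$ satisfying Assumption 1.1, and all $u_0$.

We use the constants
$$
b=1+s_1,\qquad Q_l=\prod_{j=1}^l\frac1{\max(\mu,1-s_j)},\qquad \Lambda=8\sum_{l\ge0}Q_lP_l .
$$
Since $s_j\to0$, we have $Q_l^{1/l}\to1$ and $\Lambda<\infty$. Two rules are of particular interest.

*Fixed depth $m\ge1$.* Fix $M_\alpha\ge\Lambda$, independent of $m$. Take the largest $m_k\le\min(m,m_{k-1}+1)$ for which some minimizer has $\|\alpha^k\|_1\le M_\alpha$, and use such a minimizer. We denote the worst-case r-factor by $R_m(\sigma)$. Discarding old residuals to control the least squares problem is standard [16, 17]. If the coefficients of unmodified Anderson($m$) are bounded by $M_\alpha$, which is the type of assumption made in [3, 5, 16], this rule is the unmodified method.

*Restart with tolerance $\tau\in(0,1)$.* Take $m_{k+1}=0$ if $t_k\le\tau W_k$, and $m_{k+1}=m_k+1$ otherwise. The history is thus cleared after a step with severe cancellation. Restarts triggered by near linear dependence are analyzed for smooth problems in [6].

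### 1.2. Previous results

#### 1.2.1. Nonsmooth maps

Toth and Kelley [16] and Chen and Kelley [5] proved local convergence for smooth contractions, assuming bounded coefficients. Their r-factor is the contractivity constant $c$. Theorem 2.3 of [3] allows a nonsmooth part with limiting Lipschitz constant $\bar\sigma$. It gives the r-factor $c+\bar\sigma^q$, $0<q<1$, provided that $\bar\sigma$ is exponentially small in $m$.

Bian and Chen [2] improved the depth-one bound for composite max problems and analyzed a smoothing method. Quartz, Liu, and De Sterck [15] found the sharp Lipschitz threshold for global convergence of Anderson(1). They also showed that for $m\ge2$ the unmodified method can diverge for arbitrarily small Lipschitz constants, so some safeguard is needed. None of these nonsmooth bounds improves with the depth.

#### 1.2.2. Bounds that show acceleration

For smooth maps, [7, 14] bound one step in terms of the gain observed in the least squares problem. Garner, Lerman, and Zhang [8] prove an improved r-factor for symmetric problems. Lerman and Zhang [11] characterize the affine contractions for which Anderson($m$) beats the contractivity constant, and extend their bounds to maps that are differentiable at the solution.

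For linear problems with unlimited depth the method is essentially GMRES [17]. Moret [12] bounded GMRES residuals by products of singular values; see also [4]. The first term in (1.1) is the windowed counterpart of that bound. Our subject is the second term and its consequences for the depth.

Our lower bounds use three known ideas. We prescribe the residuals before the operator, as in [9]. We answer the algorithm adversarially, as in [13]. Finally, the relations $(f_j,f_k)=\|f_k\|^2$, $j\le k$, reduce an Anderson step to a Picard step, a fact used in [8, 11].

## 2. Splitting-based rates of convergence

Optimality of the coefficients gives
$$
(f_j,x_k)=t_k^2,\qquad t_k\le\|f_j\|\qquad\text{for all $f_j$ in the window of step $k$}. \tag{2.1}
$$
Let $N_k=G(u_k)-Ku_k$. Since $u_{k+1}-\sum_j\alpha_j^ku_j=x_k$,
$$
f_{k+1}=Kx_k+\eta_k,\qquad \eta_k=N_{k+1}-\sum_j\alpha_j^kN_j. \tag{2.2}
$$
We have $\|u_{k+1}-u^*\|\le(s_1+\sigma)\sum_j|\alpha_j^k|\,\|u_j-u^*\|$. Subtracting $N(u^*)$ from each term of $\eta_k$ and using (1.3) gives
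$$
\|\eta_k\|\le 3b\mu^{-1}\sigma W_k. \tag{2.3}
$$

### 2.1. Estimates within a window

Fix $\delta\in(0,1)$. We call step $k$ *regular* if $\|\eta_k\|<\delta\mu t_k$. A regular step has $t_k>0$ and $\|f_{k+1}\|\le bt_k$.

Consecutive residuals, renumbered as $f_1,\dots,f_n$, form a *regular string* if steps $1,\dots,n-1$ are regular and each of their windows contains $f_1$. For such a string and $1\le k<n$, set
$$
\hat x_k=\frac{x_k}{t_k},\qquad \phi_k(v)=\frac{(v,x_k)}{t_k^2},\qquad H_k=(\hat x_k-K\hat x_k,\hat x_k),\qquad D_k=1-\phi_k(f_{k+1}).
$$
By (2.1) and (2.2),
$$
\phi_k(f_j)=1\quad(1\le j\le k),\qquad H_k\ge\mu,\qquad D_k\ge(1-\delta)H_k. \tag{2.4}
$$

Let $T_j$ be the square matrix with rows $(\phi_k(f_j),\dots,\phi_k(f_n))$ for $j\le k<n$, followed by a row of ones. Its entries on and below the diagonal equal one. Subtracting the second column from the first, and repeating, gives
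$$
\det T_j=D_j\cdots D_{n-1}>0. \tag{2.5}
$$
In particular, a regular string is affinely independent.

Write $\operatorname{vol}(v_1,\dots,v_l)=\|v_1\wedge\dots\wedge v_l\|$. Recall that $|\det[(v_i,w_j)]|\le\operatorname{vol}(v_i)\operatorname{vol}(w_j)$. Applying $K$ multiplies $l$-dimensional volumes by at most $P_l$, and orthogonal projections do not increase them.

For $J\subset\{1,\dots,n-1\}$ let $V(J)=\operatorname{vol}(\hat x_k:k\in J)$. Enlarging $J$ does not increase $V(J)$. We claim that
$$
V(J)^2\le Q_{|J|}\prod_{k\in J}H_k. \tag{2.6}
$$
We may assume that these vectors are independent. Let $S$ be the compression of $I-(K+K^*)/2$ to their span. By Assumption 1.1 and the minimax principle, the $j$th smallest eigenvalue of $S$ is at least $\max(\mu,1-s_j)$. Hadamard's inequality gives
$$
V(J)^2\det S=\det[(S\hat x_i,\hat x_k)]\le\prod_{k\in J}H_k,
$$
which proves (2.6).

The first lemma bounds the residual at the end of a string. Its dependence on the errors $\eta_i$ is linear, and it involves no condition number.

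**Lemma 2.1.** *Let $f_1,\dots,f_n$ be a regular string, preceded by a step numbered $0$. If the window of step $n$ contains $f_1$, then*
$$
t_n\le\frac{Q_{n-1}}{(1-\delta)^{n-1}}\Big(P_nt_0+\frac{nb}{\mu^2}\sum_{i=0}^{n-1}P_{n-1-i}\|\eta_i\|\Big). \tag{2.7}
$$

*Proof.* Assume $t_n>0$ and define $\phi_n$ as above, so that $\phi_n(f_j)=1$ for $1\le j\le n$. Let
$$
\Delta_i(v_i,\dots,v_n)=\det[\phi_k(v_j)]_{k,j=i}^n,\qquad g_j=Kx_{j-1},
$$
and put
$$
Y_i=\Delta_i(f_i,g_{i+1},\dots,g_n),\qquad E_i=\Delta_i(f_i,\eta_i,g_{i+2},\dots,g_n).
$$
Substitute $g_{i+1}=f_{i+1}-\eta_i$ in $Y_i$. The column operation used for (2.5) gives $Y_i=D_iY_{i+1}-E_i$. Since $Y_n=1$,
$$
1=\frac{Y_1}{D_1\cdots D_{n-1}}+\sum_{i=1}^{n-1}\frac{E_i}{D_i\cdots D_{n-1}}. \tag{2.8}
$$

Because $f_1=g_1+\eta_0$, the volume inequalities give
$$
|Y_1|\le\frac{P_nt_0+P_{n-1}\|\eta_0\|}{t_n}\,V(\{1,\dots,n-1\})^2.
$$

Expand $E_i$ along its first column, which consists of ones. The minor obtained by deleting row $k$ has absolute value at most
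$$
\|\eta_i\|\,P_{n-1-i}\,\frac{t_k}{t_it_n}\,V(J)^2,\qquad J=\{i+1,\dots,n-1\}\setminus\{k\}.
$$
For $k>i$ we have $t_k\le\|f_{i+1}\|\le bt_i$. The set $J$ omits at most two of the indices $i,\dots,n-1$. Hence (2.6) gives
$$
|E_i|\le\frac{nb}{\mu^2}\,Q_{n-1}\,\frac{P_{n-1-i}\|\eta_i\|}{t_n}\,H_i\cdots H_{n-1}.
$$
Insert these estimates in (2.8), use (2.4) and (2.6), and multiply by $t_n$. ∎

The second lemma bounds the coefficients. Put
$$
\Pi_l=\sum_{q=0}^l\binom lq\delta^qQ_{l-q}P_{l-q}.
$$

**Lemma 2.2.** *Let $f_1,\dots,f_n$ be a regular string with $n\ge2$, and let $\alpha$ minimize $\|\sum_{j=1}^n\alpha_jf_j\|$ subject to $\sum_j\alpha_j=1$. Then*
$$
\sum_{j=1}^n|\alpha_j|\,\|f_j\|\le\frac{nb\,\Pi_{n-2}}{\mu(1-\delta)^{n-1}}\|f_1\|. \tag{2.9}
$$
*If $(n-1)\delta\le1/2$, then also $\|\alpha\|_1\le\Lambda$.*

*Proof.* We first show that, for $J\subset\{1,\dots,n-1\}$,
$$
\operatorname{vol}(f_{k+1}/t_k:k\in J)\,V(J)\le\Pi_{|J|}\prod_{k\in J}H_k. \tag{2.10}
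$$
Expand the exterior product of the vectors $K\hat x_k+\eta_k/t_k$. The term that takes $\eta_k/t_k$ for $k\in J'$, where $|J'|=q$, has norm at most $(\delta\mu)^qP_{|J|-q}V(J\setminus J')$. By (2.6),
$$
V(J\setminus J')V(J)\le Q_{|J|-q}\,\mu^{-q}\prod_{k\in J}H_k.
$$
Summing over $J'$ proves (2.10).

Let $x=\sum_j\alpha_jf_j$. Then $T_1\alpha=(\phi_1(x),\dots,\phi_{n-1}(x),1)^T$. Apply Cramer's rule, subtract the replaced column from the others, and expand along the last row. The result is
$$
|\alpha_j|\,D_1\cdots D_{n-1}=\big|\det[\phi_k(f_i-x)]_{k<n,\ i\ne j}\big|.
$$
The vector $f_i-x$ is the orthogonal projection of $f_i$ onto the span of the differences of the residuals. Therefore
$$
|\alpha_j|\,D_1\cdots D_{n-1}\le\frac{\operatorname{vol}(f_i:i\ne j)\,V(\{1,\dots,n-1\})}{t_1\cdots t_{n-1}}.
$$
For $j\ge2$, split off the factor $\|f_1\|$, apply (2.10) with the index $j-1$ omitted, and use $\|f_j\|\le bt_{j-1}$. For $j=1$, split off $\|f_2\|\le bt_1$ and omit the index $1$. In both cases
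$$
|\alpha_j|\,\|f_j\|\le b\mu^{-1}(1-\delta)^{1-n}\Pi_{n-2}\|f_1\|,
$$
and (2.9) follows.

Next let $\gamma_j=\alpha_1+\dots+\alpha_j$. By (2.4),
$$
T_j(\gamma_j,\alpha_{j+1},\dots,\alpha_n)^T=(\phi_j(x),\dots,\phi_{n-1}(x),1)^T.
$$
The same use of Cramer's rule, with $J=\{j,\dots,n-1\}$ in (2.10), gives $|\gamma_j|\le(1-\delta)^{-l}\Pi_l$ for $l=n-j$. If $l\delta\le1/2$, then $(1-\delta)^{-l}\le2$ and $\binom lq\delta^q\le2^{-q}/q!$. Hence
$$
\|\alpha\|_1\le1+2\sum_{j<n}|\gamma_j|\le1+4\sqrt e\sum_{l\ge0}Q_lP_l\le\Lambda.\qquad∎
$$

### 2.2. Fixed depth: the upper bound

Let
$$
A_m=72(m+1)^2(b/\mu)^3M_\alpha Q_m .
$$
Note that $A_m^{1/(m+1)}\to1$.

**Theorem 2.3.** *Let Assumption 1.1 hold, and suppose that $r=A_m^{1/(m+1)}\Theta_m(\sigma)<1$. Then, for every $u_0$, the fixed-depth rule gives*
$$
\|f_k\|\le(b/r)^{m+1}\,r^k\,\|f_0\|.
$$
*Consequently $R_m(\sigma)\le A_m^{1/(m+1)}\Theta_m(\sigma)$ for all $m\ge1$ and $0\le\sigma\le\mu/2$.*

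*Proof.* Take $\delta=1/(2m)$. We first show that the safeguard never cuts a regular string:
$$
\text{if $0\le k-i\le m$ and steps $i,\dots,k-1$ are regular, then $m_k\ge k-i$.} \tag{2.11}
$$
This is trivial for $k=i$. If it holds at steps $i,\dots,k-1$, then $f_i,\dots,f_k$ is a regular string and $k-i\le m_{k-1}+1$. By Lemma 2.2 the depth $k-i$ is admissible at step $k$. This proves (2.11).

For $k\ge m+1$, let $a$ be the last irregular step among $k-m-1,\dots,k-1$. If there is none, let $a=k-m-1$. By (2.11), Lemma 2.1 applies to $f_{a+1},\dots,f_k$. If step $a$ is irregular, then
$$
P_{k-a}t_a\le 2mb\mu^{-1}P_{k-a-1}\|\eta_a\|.
$$
In either case,
$$
t_k\le2Q_m\Big(P_{m+1}t_{k-m-1}+\frac{4mb}{\mu^2}\sum_{l=0}^mP_l\|\eta_{k-1-l}\|\Big). \tag{2.12}
$$

Let $\Phi_k$ be the largest of the norms $\|f_j\|$ with $\max(0,k-m+1)\le j\le k$. This omits the oldest residual of a full window. That residual satisfies $|\alpha^k_{k-m}|\,\|f_{k-m}\|\le t_k+M_\alpha\Phi_k$, so $W_k\le3M_\alpha\Phi_k$. By (2.3),
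$$
\|\eta_k\|\le9b\mu^{-1}M_\alpha\sigma\,\Phi_k. \tag{2.13}
$$

The definition of $r$ gives
$$
P_{m+1}\le\frac{r^{m+1}}{A_m},\qquad \sigma P_l\le\frac{r^{m+1+l}}{A_m}\quad(0\le l\le m). \tag{2.14}
$$
In particular $9b^2\mu^{-1}M_\alpha\sigma\le r^m$. Hence $\|f_{k+1}\|\le b\Phi_k$, and so $\|f_k\|\le b^k\|f_0\|$.

Put $\Gamma=(b/r)^m\|f_0\|$. We prove by induction that
$$
t_k\le\Gamma r^k,\qquad \|f_k\|\le b\Gamma r^{k-1}.
$$
Both inequalities hold for $k\le m$. Let $k\ge m+1$ and assume them for all smaller indices. Then (2.13) gives
$$
\|\eta_j\|\le9b^2\mu^{-1}M_\alpha\sigma\,\Gamma r^{j-m}\le\Gamma r^j\qquad(j<k).
$$
Thus $\|f_k\|\le s_1t_{k-1}+\|\eta_{k-1}\|\le b\Gamma r^{k-1}$. Moreover, (2.12) and (2.14) give
$$
t_k\le\Gamma r^k\,\frac{2Q_m}{A_m}\Big(1+36m(m+1)(b/\mu)^3M_\alpha\Big)\le\Gamma r^k.\qquad∎
$$

### 2.3. Fixed depth: the lower bound

For the lower bounds we put
$$
\bar s_j=\min(s_j,\,1-\mu,\,1/4),\qquad \chi=\prod_j\frac{\bar s_j}{s_j}>0.
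$$
Only finitely many factors differ from one, and $\bar s_1\cdots\bar s_l\ge\chi P_l$. Any $K$ with singular values at most $\bar s_j$ satisfies parts 1 and 2 of Assumption 1.1.

We construct nonsmooth maps by running the algorithm and prescribing its residuals. When it produces $u_k$, we choose $f_k$ and declare $G(u_k)=u_k+f_k$. The identity (2.2) is purely algebraic, so
$$
N_{k+1}=\sum_j\alpha_j^kN_j+f_{k+1}-Kx_k. \tag{2.15}
$$

**Lemma 2.4.** *Let $\|K\|\le1$ and $\sigma\le1$. Suppose that for each $k$ either $(f_{k+1},N_{k+1})=(f_k,N_k)$ or*
$$
\|f_{k+1}\|\le\tfrac12\|f_k\|,\qquad\|N_{k+1}-N_k\|\le\tfrac{\sigma}{12}\|f_k\|. \tag{2.16}
$$
*Then there is a map $N:X\to X$ with Lipschitz constant $\sigma$ such that $N(u_k)=N_k$ for all $k$.*

*Proof.* Let $j<k$. If all the steps between them are repetitions, then $N_j=N_k$. Otherwise $\|f_j-f_k\|\ge\|f_j\|/2$, and summing a geometric series gives $\|N_j-N_k\|\le\sigma\|f_j\|/6$. In both cases
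$$
\|N_j-N_k\|\le\tfrac\sigma3\|f_j-f_k\|\le\tfrac\sigma3\big(2\|u_j-u_k\|+\|N_j-N_k\|\big).
$$
Hence $\|N_j-N_k\|\le\sigma\|u_j-u_k\|$. By Kirszbraun's theorem [10], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. ∎

Let
$$
c_m=\frac{\chi\,\bar s_1^{\,3}}{1728\,(m+1)\,Q_m}.
$$
Then $c_m\le1$ and $c_m^{1/(m+1)}\to1$.

**Theorem 2.5.** *For all $m\ge1$ and $0\le\sigma\le\mu/2$,*
$$
R_m(\sigma)\ge c_m^{1/(m+1)}\,\Theta_m(\sigma).
$$
*The examples are finite dimensional, and in each of them $m_k=\min(m,k)$ for all $k$. The bound therefore also holds for unmodified Anderson($m$).*

*Proof.* We treat the two terms of (1.1) separately.

**The term $P_{m+1}^{1/(m+1)}$.** We construct an affine problem whose residuals are periodic up to scaling. Let $n=m+1$, and define $w_1,\dots,w_n$ by
$$
\frac{w_j}{1-w_j}=\Big(1-\frac1n\Big)\bar s_j\quad(j\le m),\qquad w_n=\frac{\bar s_n}{n}.
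$$
Put $p_k=w_1\cdots w_k$, with $p_0=1$, and $\lambda=p_n$. Since $(1-1/n)^m\ge1/e$ and $\prod_{j\le m}(1+\bar s_j)\le Q_m$,
$$
\lambda\ge\frac{\chi P_{m+1}}{e\,n\,Q_m}\ge c_mP_{m+1}.
$$

Let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^n$. Set $d_k=(p_k^2-p_{k+1}^2)^{1/2}e_k$ for $k<m$, $d_m=p_me_m$, and $z_k=d_k+\dots+d_m$. Then $(z_j,z_k)=p^2_{\max(j,k)}$. Define $K$ by
$$
(Kz_j,z_k)=\begin{cases}p_k^2,&j<k,\\ \lambda p_k^2,&j\ge k,\end{cases}\qquad 0\le j,k\le m.
$$
Then $Kz_m=\lambda z_0$, so $\|Ke_m\|=w_n$. Taking differences gives
$$
Ke_j=(1-\lambda)\frac{p_{j+1}^2}{\|d_j\|}\Big(\frac{e_{j+1}}{\|d_{j+1}\|}-\frac{e_j}{\|d_j\|}\Big)\qquad(j<m).
$$
With $w=w_{j+1}$, the two coefficients are at most $w/(1-w^2)$ and $w^2/(1-w^2)$ in absolute value. For $i<m$, the norm of $K$ on $\operatorname{span}(e_i,\dots,e_m)$ is therefore at most
$$
\frac{w_{i+1}}{1-w_{i+1}}+w_n\le\bar s_{i+1}.
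$$
So the singular values of $K$ are at most $\bar s_1,\dots,\bar s_n$.

Extend the sequence to all integers by $z_{k+n}=\lambda z_k$. Then $Kz_{-1}=z_0$ and
$$
(Kz_j,z_k)=\|z_k\|^2\qquad(k-n\le j<k). \tag{2.17}
$$
Take $G=K$ and choose $u_0$ with $f_0=z_0$. We claim that $f_k=Kz_{k-1}$ and $x_k=z_k$ for all $k$.

Assume this for all earlier steps. Then $f_k=Kz_{k-1}$, and all earlier steps are regular. By (2.11) and (2.5), $m_k=\min(m,k)$ and the window is affinely independent. By (2.17) and a count of dimensions, its affine hull is
$$
\{v:(v,z_i)=\|z_i\|^2\ \text{ for } k\le i\le\max(k,m)\}.
$$
The point of least norm in this set is $z_k$, which proves the claim. Thus $f_{k+n}=\lambda f_k$, and the r-factor is $\lambda^{1/(m+1)}$.

**The terms $(\sigma P_l)^{1/(m+1+l)}$.** Let $\sigma>0$ and $1\le l\le m$. Each cycle of this example makes $l$ productive steps and then creates two parallel residuals. These hold the iteration at one point until the older of them leaves the window.

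Now let $w_1=\bar s_1/2$, $w_2=\bar s_2/2$, and $w_j=\bar s_j$ for $j\ge3$. Choose mutually orthogonal vectors $d_0,\dots,d_l,y_0,y_1$ in $\mathbb R^{l+3}$ with
$$
\|d_0\|=\|y_0\|=\|y_1\|=1,\qquad\|d_j\|=w_{l+1-j}\|d_{j-1}\|.
$$
Put $y_{i+2}=y_i$ and $p=\|d_l\|\ge\chi P_l/4$. Let $z_j=d_j+\dots+d_{l-1}$ for $j<l$, and $z_l=d_l$. Define
$$
Kz_j=z_{j+1}\quad(j<l),\qquad Kz_l=Ky_0=Ky_1=0.
$$
Thus $Kd_j=d_{j+1}$ for $j<l$, except that $Kd_{l-2}=d_{l-1}-d_l$ when $l\ge2$. In the normalized basis the exceptional block is
$$
\begin{pmatrix}1&0\\-w_1&1\end{pmatrix}\begin{pmatrix}w_2&0\\0&w_1\end{pmatrix},
$$
whose singular values are at most $\bar s_1$ and $\bar s_2$. The other nonzero singular values are $w_3,\dots,w_l$. So $K$ is admissible.

Let $\zeta=\sigma/12$. For cycle $i\ge0$ define
$$
g_0^i=z_0+y_i,\qquad g_j^i=z_j\quad(0<j<l),\qquad g_l^i=d_l+\zeta p\,y_{i+1}.
$$
The numbers
$$
a=\frac{\|g_l^i\|^2}{\|g_{l-1}^i\|^2+\|g_l^i\|^2},\qquad\lambda=\frac{a\zeta p}{\|g_0^i\|^2}
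$$
do not depend on $i$. We have $w_1^2/3\le a\le1/5$ and $2\le\|g_0^i\|^2\le3$. Therefore
$$
\lambda\ge\chi\,\bar s_1^{\,2}\,\sigma P_l/1728. \tag{2.18}
$$

We prescribe $f_0=g_0^0$. For $i=0,1,\dots$, the next $m+1+l$ residuals are $\lambda^i$ times
$$
g_1^i,\ \dots,\ g_l^i,\ \ ag_l^i,\ \ \underbrace{\lambda g_0^{i+1},\ \dots,\ \lambda g_0^{i+1}}_{m\text{ copies}}.
$$
We check the hypotheses of Lemma 2.4 with full windows, suppressing the factor $\lambda^i$. Copies of a residual will have the same value of $N_k$, so only their total weight matters in (2.15).

*(a) The newest residual is $g_j^i$ with $j<l$, and it is the last copy if $j=0$.* We have $(g_q^i,g_j^i)=\|g_j^i\|^2$ for $q\le j$. If $j=0$ and $i\ge1$, the window also contains $\lambda^{-1}ag_l^{i-1}$. By the choice of $\lambda$, its scalar product with $g_0^i$ is $\|g_0^i\|^2$.

Hence $x_k=f_k$. The distinct residuals in the window are linearly independent, so this is a Picard step and $N_{k+1}-N_k=f_{k+1}-Kf_k$. This difference is zero for $j<l-1$ and equals $h:=\zeta p\,y_{i+1}$ for $j=l-1$. Since $\|K\|\le1/4$ and $\|h\|\le\zeta\|f_k\|$, (2.16) holds.

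*(b) The newest residual is $g_l^i$.* It is orthogonal to $g_0^i,\dots,g_{l-1}^i$. The vector $ag_{l-1}^i+(1-a)g_l^i$ has the same scalar product with every residual in the window, so it is $x_k$. Then $Kx_k=ad_l$, and (2.15) gives
$$
N_{k+1}=(N_k-ah)+ah=N_k.
$$
Since $a\le1/5$, (2.16) holds.

*(c) The next $m$ steps.* The window contains both $g_l^i$ and $ag_l^i$, so $x_k=0$. The vectors $g_0^i,\dots,g_l^i,g_0^{i+1}$ are linearly independent. Hence the weights on the parallel pair are $-a/(1-a)$ and $1/(1-a)$, and every other distinct residual has total weight zero.

By (b), the two members of the pair have the same value of $N_k$. At each of these steps, $N_{k+1}$ is that value plus $\lambda g_0^{i+1}$. The first step satisfies (2.16), because $\|\lambda g_0^{i+1}\|\le\zeta\|ag_l^i\|$. The remaining steps are repetitions.

In every case some minimizer has $\|\alpha^k\|_1\le3/2<M_\alpha$, so the windows are indeed full. By Lemma 2.4 the sequence comes from a map satisfying Assumption 1.1. By (2.18), its r-factor is
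$$
\lambda^{1/(m+1+l)}\ge c_m^{1/(m+1)}(\sigma P_l)^{1/(m+1+l)}.
$$
Finally, the example with $l=1$ has $\lambda\ge c_m\sigma$ and r-factor $\lambda^{1/(m+2)}\ge(c_m\sigma)^{1/(m+1)}$. This covers the term $l=0$. ∎

Theorems 2.3 and 2.5 together give
$$
\lim_{m\to\infty}\ \sup_{0\le\sigma\le\mu/2}\Big|\frac{R_m(\sigma)}{\Theta_m(\sigma)}-1\Big|=0.
$$
For fixed $\sigma>0$ it follows that $R_m(\sigma)\to1$ as $m\to\infty$. So on contractions a large depth can be slower than Picard iteration, even with bounded coefficients. To guarantee a fixed r-factor below one, $\sigma$ must be exponentially small in $m$, as it is in [3, Theorem 2.3].

### 2.4. Variable depth

The function $\Psi$ in (1.2) satisfies $\Psi(r)=\max_{l\ge0}P_lr^{-l}$. The maximum is attained at $l=n(r):=\#\{j:s_j>r\}$. On $(0,s_1]$, $\Psi$ is continuous and decreases strictly from $\infty$ to $1$. Thus $\Theta_*(\sigma)$ is well defined and tends to zero with $\sigma$.

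**Theorem 2.6.** *Assume that $s_j^{1/j}\to1$, and let $\varepsilon>0$. For every sufficiently small $\sigma>0$ there is a constant $C$ with the following property. If Assumption 1.1 holds, then for every $u_0$ the restart rule with $\tau=\sigma/\Theta_*(\sigma)^2$ gives*
$$
\|f_k\|\le C\big((1+3\varepsilon)\Theta_*(\sigma)\big)^k\|f_0\|.
$$
*No bound on the coefficients is assumed.*

*Proof.* Put $r=\Theta_*(\sigma)$, $r_1=(1+\varepsilon)r$, and $\hat r=(1+3\varepsilon)r$. The hypothesis on $s_j$ implies that $n(r_1)/\log(1/r)\to\infty$ as $\sigma\to0$. Since $\Psi(r)\ge(1+\varepsilon)^{n(r_1)}\Psi(r_1)$ and $\sigma\Psi(r)=1$,
$$
\tau\Psi(r_1)\le r^{-2}(1+\varepsilon)^{-n(r_1)}=o(r^2). \tag{2.19}
$$

Let $\delta=3br^2/\mu^2$. For small $\sigma$, the numbers $\tau$, $\hat r$, and $\delta$ are less than $1/2$, and
$$
\delta\le\varepsilon r,\qquad\frac{1+2\varepsilon}{1-\delta}\le1+\tfrac52\varepsilon.
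$$
Estimate (2.3) now reads $\|\eta_k\|\le\delta\mu\tau W_k$. So every step that does not trigger a restart is regular.

Number the residuals of one cycle $f_1,f_2,\dots$, with depth zero at step $1$. If $f_1=0$, the iteration stays at $u^*$. Otherwise step $1$ does not trigger a restart, since $t_1=W_1>0$. For every step $n\ge2$ of the cycle, $f_1,\dots,f_n$ is a regular string.

From $P_j\le\Psi(r_1)r_1^j$ we obtain $\Pi_l\le Q_l\Psi(r_1)(r_1+\delta)^l$. Since $(nQ_n)^{1/n}\to1$, (2.9) gives
$$
W_n\le C_\varepsilon\Psi(r_1)\,\hat r^{\,n-2}\|f_1\|, \tag{2.20}
$$
with $C_\varepsilon$ independent of $n$ and $\sigma$.

If step $n$ triggers a restart, then $t_n\le\tau W_n$. By (2.19) and (2.20), for small $\sigma$,
$$
\|f_{n+1}\|\le s_1t_n+\|\eta_n\|\le b\tau W_n\le\hat r^{\,n}\|f_1\|.
$$
Thus a complete cycle of $n$ steps reduces the residual by at least the factor $\hat r^{\,n}$. Within any cycle, finite or infinite, we have $\|f_{n+1}\|\le bW_n$. So $W_1=\|f_1\|$ and (2.20) bound the remaining residuals. ∎

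We next show that no depth rule does much better. The example of section 2.3 does not suffice, because a general rule can keep one member of the parallel pair and use it in the next cycle. We prevent this by alternating between two directions for the pair, at the cost of a second factor $\sigma$.

**Theorem 2.7.** *Let $0<\sigma\le\mu/2$. For every $n\ge3$, the worst-case r-factor of every depth rule is at least*
$$
\min\Big\{\bar s_2,\ \big(\chi\sigma^2P_n/72^2\big)^{1/(n+1)}\Big\}. \tag{2.21}
$$
*Consequently the infimum $R_*(\sigma)$ of these r-factors over all depth rules satisfies $R_*(\sigma)\ge(1-o(1))\Theta_*(\sigma^2)$ as $\sigma\to0$.*

*Proof.* **The operator.** Let $l=n-2$, $\zeta=\sigma/72$, and $\kappa=\bar s_2$. Put $w_1=\bar s_3/2$ and $w_j=\bar s_{j+2}$ for $j\ge2$. On an orthonormal basis $E,E',e_0,e_0',e_1,\dots,e_l$ define
$$
KE=\kappa E,\qquad KE'=\kappa E',\qquad Ke_0=Ke_0'=w_1e_1,
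$$
$$
Ke_j=w_{j+1}e_{j+1}\quad(0<j<l),\qquad Ke_l=0.
$$
The nonzero singular values are $\kappa,\kappa,\sqrt2w_1,w_2,\dots,w_l$, so $K$ is admissible.

Let $d_j=K^je_0$ and $p=\|d_l\|$. Define
$$
h_{l+1}=\zeta pE',\qquad h_j=d_j+h_{j+1}\quad(0\le j\le l),\qquad h_{-1}=\zeta^{-1}E+h_0.
$$
These vectors are linearly independent and orthogonal to $e_0'$. They satisfy $\|h_0\|\le\sqrt2$, $\zeta^{-1}\le\|h_{-1}\|\le2\zeta^{-1}$, and
$$
(h_i,h_j)=\|h_j\|^2\quad(i\le j),\qquad\|h_{j+1}-Kh_j\|\le\zeta\|h_j\|\quad(0\le j\le l). \tag{2.22}
$$

Let $q=h_{-1}/\|h_{-1}\|$. The vector $v=e_0-e_0'-\zeta E$ is orthogonal to $q$ and $E'$. Let $U$ be the product of the reflections with normals $q-E'$ and $v$. Then
$$
U^2=I,\qquad Uq=E',\qquad(Uh_0,e_0')=2/\|v\|^2\ne0.
$$
In particular, $h_{-1},\dots,h_{l+1},Uh_0$ are linearly independent.

The product $U_0$ of the reflections with normals $E-E'$ and $e_0-e_0'$ commutes with $K$. Two reflections differ in norm by twice the sine of the angle between their normals. Since $\|q-E\|\le\sqrt2\zeta$, we get $\|U-U_0\|\le4\zeta$. As $\|K\|\le1/4$,
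$$
\|KU-UK\|\le2\zeta. \tag{2.23}
$$

**The residuals.** Cycle $i$ has an amplitude $c>0$ and starts with the residual $cU^ih_0$. At that time the window contains only copies of this residual and possibly $cU^ih_{-1}$. We begin with $f_0=h_0$ and answer the rule as follows.

*(a)* The next residuals are $cU^ih_1,\dots,cU^ih_{l+1}$ and then $\kappa cU^ih_{l+1}$. By (2.22) and linear independence, all these steps are Picard steps, whichever depths the rule selects.

*(b)* Now $f_k=\kappa f_{k-1}$. As long as the rule selects $m_k=0$, the step is a Picard step and we answer $f_{k+1}=\kappa f_k$.

*(c)* When the rule first selects $m_k\ge1$, the window contains exactly two multiples of $U^iE'$, namely $f_{k-1}$ and $f_k$. Since $Uq=E'$, we may write $f_k=c'U^{i+1}h_{-1}$ with $c'>0$. We answer $c'U^{i+1}h_0$, and repeat this answer for as long as the window contains $f_{k-1}$. Once $f_{k-1}$ is discarded, cycle $i+1$ begins with amplitude $c'$.

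We check the hypotheses of Lemma 2.4. In (a) and (b), (2.22) and (2.23) give
$$
\|N_{k+1}-N_k\|=\|f_{k+1}-Kf_k\|\le3\zeta\|f_k\|,
$$
so (2.16) holds.

In (c) the minimized residual is zero. By linear independence, the weights on the parallel pair are $-\kappa/(1-\kappa)$ and $1/(1-\kappa)$, and every other distinct residual has total weight zero. At the first step of (c), therefore,
$$
N_{k+1}-N_k=\frac{\kappa}{1-\kappa}(N_k-N_{k-1})+f_{k+1}.
$$
The two terms have norms at most $4\zeta\|f_k\|$ and $\sqrt2\zeta\|f_k\|$. Since $6\zeta=\sigma/12$, (2.16) holds. The later steps of (c) are repetitions.

Lemma 2.4 now gives a map that satisfies Assumption 1.1 and agrees with all our answers. The rule is deterministic, so it produces the same run on this map.

**The rate.** A shortest cycle takes $l+3=n+1$ steps and multiplies the amplitude by
$$
\frac{\kappa\zeta p}{\|h_{-1}\|}\ge\frac{\kappa\zeta^2p}{2}=\frac{\zeta^2\,\bar s_1\cdots\bar s_n}{4\bar s_1}\ge\frac{\chi\sigma^2P_n}{72^2}.
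$$
Each additional step contributes a factor $\kappa$ or $1$. This also covers a rule that stays in (b) or (c) forever, and proves (2.21).

For the last assertion, let $r=\Theta_*(\sigma^2)$ and take $n=n(r)$. Then $\sigma^2P_n=r^n$, while $r\to0$ and $n\to\infty$ as $\sigma\to0$. ∎

### 2.5. The best depth

**Corollary 2.8.** *Let $s_j=Cj^{-p}$ with $C,p>0$. Then, with constants independent of $m\ge1$ and $\sigma\in[0,\mu/2]$,*
$$
R_m(\sigma)\asymp m^{-p}+\sigma^{1/(m+1)}. \tag{2.24}
$$
*Let $L=\log(1/\sigma)\to\infty$. Every minimizer $m_{\rm opt}$ of $R_m(\sigma)$ satisfies*
$$
m_{\rm opt}\sim\frac{L}{p\log L},\qquad R_{m_{\rm opt}}(\sigma)\sim C\Big(\frac{e\,p\log L}{L}\Big)^p. \tag{2.25}
$$
*For the best depth rule,*
$$
(2^{-p}-o(1))\,C\Big(\frac pL\Big)^p\le R_*(\sigma)\le(1+o(1))\,C\Big(\frac pL\Big)^p, \tag{2.26}
$$
*and the restart rule of Theorem 2.6 satisfies the upper bound.*

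*Proof.* With $y=(C/r)^{1/p}$ we have $\Psi(r)=\max_l(y^l/l!)^p$. Hence $\log\Psi(r)\le py$, and $\log\Psi(r)\sim py$ as $r\to0$. It follows that $\Theta_*(\sigma)\sim C(p/L)^p$. Theorems 2.6 and 2.7 now give (2.26).

Let $\theta_m=P_{m+1}^{1/(m+1)}$. By Stirling's formula, $\theta_m\sim C(e/m)^p$. Put $r=\max(\theta_m,e^p\sigma^{1/(m+1)})$. Since $r\ge s_{m+1}$, we have $y\le m+1$, and so
$$
\sigma P_lr^{-l}\le\sigma e^{p(m+1)}\le r^{m+1}\qquad\text{for all }l.
$$
Therefore
$$
\max(\theta_m,\sigma^{1/(m+1)})\le\Theta_m(\sigma)\le\max(\theta_m,e^p\sigma^{1/(m+1)}).
$$
With Theorems 2.3 and 2.5 this proves (2.24).

Let $\bar m=L/(p\log L)$ and $\bar r=C(e/\bar m)^p=L^{-p+o(1)}$. If $m\sim\gamma\bar m$ for a fixed $\gamma>0$, then
$$
\theta_m\sim\gamma^{-p}\bar r,\qquad\sigma^{1/(m+1)}=L^{-p/\gamma+o(1)}.
$$
For $\gamma<1$ this gives $R_m(\sigma)\sim\gamma^{-p}\bar r$. For $\gamma>1$ it gives $R_m(\sigma)/\bar r\to\infty$, uniformly over $m\ge\gamma\bar m$. Finally, $\theta_m$ is decreasing, so for any $\gamma>0$ Theorem 2.5 gives $R_m(\sigma)\ge(\gamma^{-p}-o(1))\bar r$, uniformly over $m\le\gamma\bar m$. Letting $\gamma\to1$ from both sides proves (2.25). ∎

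The ratio of the best fixed-depth r-factor to that of the restart rule thus tends to infinity. Their logarithms are asymptotically equal, however. Measured in iterations per digit, the fixed depth (2.25) is already asymptotically optimal among all depth rules.

Only a rough bound for $\sigma$ is needed to use these results. Replacing $\sigma$ by $\sigma^\gamma$, $0<\gamma<1$, changes the upper bounds in (2.25) and (2.26) asymptotically by the factor $\gamma^{-p}$.

## 3. Examples

### 3.1. A class of integral operators

Let $\nu$ be a measure of total mass at most one, and let $\mathcal G$ be an integral operator on $L^2(\nu)$ whose kernel is bounded by $\gamma$. Consider
$$
G(u)=\beta_2\big(\mathcal G\beta_1(u+b_1)+b_2\big)+b_3, \tag{3.1}
$$
where the $b_i$ are given bounded functions. Each $\beta_i:\mathbb R\to\mathbb R$ acts pointwise, has Lipschitz constant $L_i$, and is continuously differentiable outside a finite set $Z_i$. Both orders of composition in [3, section 3] have this form. For the obstacle Bratu problem, one first truncates the exponential outside a bounded interval.

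Let $u^*$ be a fixed point. Put
$$
v_1=u^*+b_1,\qquad v_2=\mathcal G\beta_1(v_1)+b_2,\qquad S_i=v_i^{-1}(Z_i).
$$
Let $a_i=\beta_i'(v_i)$ outside $S_i$ and $a_i=0$ on $S_i$. Define $Ku=a_2\,\mathcal G(a_1u)$.

**Proposition 3.1.** *The singular values of $K$ are at most $L_1L_2$ times those of $\mathcal G$. The Lipschitz constant $\sigma(\rho)$ of $G-K$ on the $L^2$ ball of radius $\rho$ about $u^*$ satisfies*
$$
\lim_{\rho\to0}\sigma(\rho)\le2\gamma L_1L_2\big(\nu(S_1)^{1/2}+\nu(S_2)^{1/2}\big).
$$

*Proof.* The first assertion follows from $|a_i|\le L_i$.

Let $\omega_i(x,\varepsilon)\le2L_i$ be the Lipschitz constant of $t\mapsto\beta_i(v_i(x)+t)-a_i(x)t$ on $[-\varepsilon,\varepsilon]$. For $u,u'$ in the ball, put
$$
q=\beta_1(u+b_1)-\beta_1(u'+b_1)-a_1(u-u').
$$
By Chebyshev's inequality, $|u-u^*|$ and $|u'-u^*|$ are at most $\sqrt\rho$ outside a set of measure at most $2\rho$. Hence
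$$
\|q\|_1\le\big(\|\omega_1(\cdot,\sqrt\rho)\|_2+2L_1\sqrt{2\rho}\big)\|u-u'\|_2.
$$
The argument of $\beta_2$ in (3.1) is Lipschitz continuous from $L^2$ to $L^\infty$ with constant $\gamma L_1$. Therefore
$$
\|G(u)-G(u')-K(u-u')\|_2\le\gamma L_1\|\omega_2(\cdot,\gamma L_1\rho)\|_2\,\|u-u'\|_2+\gamma L_2\|q\|_1.
$$
Outside $S_i$ we have $\omega_i(x,\varepsilon)\to0$ as $\varepsilon\to0$. Dominated convergence completes the proof. ∎

In [3], $\mathcal G$ inverts $-d^2/dx^2$ on $[0,1]$ with zero boundary values, so its singular values are $(\pi j)^{-2}$. The sets $S_i$ are assumed there to have measure zero, so $\sigma$ can be taken arbitrarily small.

Suppose that part 2 of Assumption 1.1 holds, as it does if $G$ is a contraction in $L^2$. Then for large $m$, and for $u_0$ sufficiently near $u^*$, Theorem 2.3 bounds the r-factor of the fixed-depth rule by
$$
(1+o(1))\,L_1L_2\Big(\frac{e}{\pi m}\Big)^2 .
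$$
This holds with least squares optimization for both orders of composition. The analysis of the second order in [3] required optimization in $L^\infty$. Proposition 3.1 also allows sets $S_i$ of small positive measure, in which case $G$ need not be differentiable at $u^*$.

### 3.2. Discretizations

For central differences with mesh width $h$, let $\nu$ give mass $h$ to each interior node. The inverse of the discrete negative Laplacian has a kernel bounded by $1/4$. Its eigenvalues are
$$
\frac{h^2}{4\sin^2(j\pi h/2)}\le\frac1{4j^2}.
$$
So $s_j=L_1L_2/(4j^2)$ serves for every mesh.

Suppose that part 2 of Assumption 1.1 holds with one $\mu$ for all meshes, and that the sets $S_i$ of the discrete solutions contain a bounded number of nodes. Proposition 3.1 then allows $\sigma=O(\sqrt h)$ near the discrete solution. The fixed-depth rule converges locally with r-factor
$$
O\big(m^{-2}+h^{1/(2m+2)}\big)
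$$
whenever this bound is less than one. For small $h$, the restart rule converges locally with r-factor $O(\log^{-2}(1/h))$. The implied constants do not depend on the mesh, although the neighborhoods may.

These are upper bounds. The lower bounds of section 2 concern the whole class in Assumption 1.1, and we do not claim that a particular discretization attains them.

## 4. Conclusions

For maps that split into a compact linear part $K$, with $I-K$ strongly monotone, and a remainder with a small Lipschitz constant, we have determined the worst-case r-factor of safeguarded Anderson($m$) asymptotically in $m$. For algebraically decaying singular values, this gives the best fixed depth. It also shows, together with Theorems 2.6 and 2.7, that restarting after severe cancellation is optimal among depth rules up to the factor $2^p$. We have not determined the exact constant in (2.26).

The lower bounds concern undamped least squares steps in which residuals are discarded oldest first. They do not cover regularization, deletion of interior columns, or preconditioning.
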